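# Goal-Independent Behavior Policies for Greedy-Step Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy-Step Value Iteration is correct for any set of behavior policies, but its speed guarantee assumes that they already act optimally over long stretches. We ask how fast it can be made by a few policies chosen before the goal is known. For deterministic MDPs with $n$ states and polynomially bounded integer costs, the worst-case answer is $n^{1/2\pm o(1)}$ iterations. Every such MDP, however irreversible, has $n^{o(1)}$ policies with which the method finds the exact optimal values for every goal in $n^{1/2+o(1)}$ iterations. The exponent $1/2$ is optimal. The construction also gives exact distance preservers of size $n^{o(1)}(n+p\sqrt n)$ for $p$ pairs in directed graphs, and almost optimal low-sensitivity hopsets in directed graphs.

## 1 Introduction

Multi-step backups let reward information cross many transitions in one iteration. The Greedy-Step operator of Wang et al. [1] rolls out each policy in a set $\widehat\Pi$ and keeps the best policy and the best stopping depth. It contracts faster when, from every state, some member of $\widehat\Pi$ is optimal for several consecutive steps.

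This leaves open where such policies come from. An agent often faces many goals in one environment, and would like to prepare $\widehat\Pi$ once. The condition of [1] is then expensive: on a tree with $A$ actions per state, meeting it for $t$ steps and all goals takes $A^t$ policies. Using optimal policies for $k$ random landmark goals gives $O(n\log n/k)$ iterations [3], so the guaranteed speed-up is only proportional to the number of policies.

In this paper, we show that subpolynomially many policies reduce the worst case from $n-1$ iterations to $n^{1/2+o(1)}$, and we give a matching lower bound. Comparable constructions were known for acyclic and undirected graphs [4]. They fail in general because two optimal trajectories can meet many times in opposite orders. Our main contribution is a way to remove these reversals, one distance scale at a time, without giving up exactness.

## 2 Preliminaries

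A *deterministic MDP* is a directed graph $(\mathcal S,E)$ with $n$ states. The actions at a state are its outgoing edges, and edge $e$ has cost $w(e)\in\{1,\dots,W\}$. Let $d$ denote shortest-path distance. A *task* is a goal $g\in\mathcal S$, at which the episode ends. We treat two settings together.

- *Undiscounted:* $\gamma=1$, rewards are $-w(e)$, and the terminal value is $0$. Put $f(x)=-x$.
- *Discounted:* $\gamma\in(0,1)$, all costs are $1$, rewards are $0$, and the terminal value is $1$. Put $f(x)=\gamma^x$.

An episode that never reaches $g$ is worth $f(\infty)$. Thus $V_g^*(s)=f(d(s,g))$.

*Greedy-Step Value Iteration* [1], with maximal depth $N\ge n$, is

$$V_{h+1}(s_0)=\max_{a_0}\max_{\pi\in\widehat\Pi}\max_{1\le t\le N}\mathbb E_\pi\Big[\sum_{i<t}\gamma^i r_i+\gamma^tV_h(s_t)\Big].$$

A rollout takes $a_0$, then follows $\pi$, and stops if it reaches $g$. The value at $g$ is held at $f(0)$, and $V_0=f(\infty)$ elsewhere. Let $h(\widehat\Pi)$ be the least $h$ such that $V_h=V_g^*$ for **every** goal $g$.

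Break ties by an infinitesimal generic perturbation of the costs. This selects one *canonical* shortest path for each reachable pair, and subpaths of canonical paths are canonical. A policy *takes* an edge if it chooses that edge with probability one. A *run* is a path whose edges, except possibly the first, are all taken by a single policy of $\widehat\Pi$. Single edges and subpaths of runs are runs.

## 3 Goal-Independent Behavior Policies

Fix a sufficiently large absolute constant $C$, and put $\lambda=2\lceil C\log_2(2nW)\rceil$.

**Theorem 1 (Square-root convergence).** *For every deterministic MDP and every $\varepsilon\in(0,1]$, there is a set $\widehat\Pi$ of at most $\lambda^{103/\varepsilon}$ deterministic policies such that every canonical path is a union of at most $\lambda^{103/\varepsilon}n^{1/2+\varepsilon}$ runs. Consequently,*

$$h(\widehat\Pi)\le\lambda^{103/\varepsilon}\,n^{1/2+\varepsilon}.$$

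For fixed $\varepsilon$ and polynomial $W$, the number of policies is polylogarithmic. For $\lambda\le n$, choosing $\varepsilon=\sqrt{\log\lambda/\log n}$ gives

$$|\widehat\Pi|\le\Psi,\qquad h(\widehat\Pi)\le\Psi\sqrt n,\qquad \Psi=2^{O(\sqrt{\log n\,\log\lambda})}.$$

Here $\Psi=n^{o(1)}$ whenever $\log W=n^{o(1)}$.

For intuition, consider a two-way corridor. The policies "left" and "right" solve every goal in one iteration, because they separate the optimal trajectories into two groups without reversals. In a general MDP, such a separation has to be made locally and at every scale. Section 4 does this and proves Theorem 1.

### 3.1 Theoretical Analysis

We establish three facts: 1) iterations count runs; 2) one policy suffices when there are no reversals; 3) the exponent $1/2$ cannot be lowered.

**First**, we relate iterations to runs.

**Lemma 1.** *Let $P$ be a shortest path from $s$ to $g$.*

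*(a) If $P$ is a union of at most $h$ runs, then $V_h(s)=V_g^*(s)$.*

*(b) If $P$ is the only shortest path and $b$ of its edges are taken by no policy, then $V_h(s)<V_g^*(s)$ for all $h<b$.*

*Proof.* The operator is monotone and fixes $V_g^*$, so $V_h\le V_g^*$.

For (a), trim the runs so that $P$ is their concatenation. The first run is one of the rollouts in the maximum. By induction, $V_{h-1}$ is exact at its end.

For (b), suppose $V_h(s)=V_g^*(s)$ with $s\ne g$. Then $h\ge1$, and a maximizing rollout earns $V_g^*(s)$ with probability one. It therefore follows $P$ and ends where $V_{h-1}$ is exact. All its edges but the first are taken by a policy. Induction gives $b\le h$. ∎

**Then**, we handle paths without reversals. The proof uses the branching count of Coppersmith and Elkin [5].

**Lemma 2 (Voting).** *Take a list of $p$ canonical paths, possibly with repetitions, and a set $X\subseteq\mathcal S$. Give each path $P$ a set $A_P\subseteq X$ of its nonfinal states. Suppose any two paths $P,P'$ visit $A_P\cap A_{P'}$ in the same order. Then some deterministic policy on $X$ disagrees with $P$ at $v\in A_P$ for at most $p\sqrt{|X|}$ pairs $(P,v)$.*

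*Proof.* Two paths coincide between any two states of $A_P\cap A_{P'}$. Within that set, they can therefore choose different actions only at the last state. Let $d_v$ count the paths with $v\in A_P$, and let $b_v\le d_v^2$ count the ordered pairs of them that disagree at $v$. Then $\sum_vb_v\le p^2$.

At $v$, copy the action of a uniformly random one of these $d_v$ paths. The expected number of disagreements is

$$\sum_{v:\,d_v>0}b_v/d_v\le\sum_v\sqrt{b_v}\le p\sqrt{|X|}.\qquad∎$$

**Theorem 2 (Acyclic MDPs).** *Every acyclic deterministic MDP has a single deterministic policy $\pi$ with $h(\{\pi\})\le\sqrt n+O(n^{1/4}\sqrt{\log n})$.*

*Proof.* Lemma 2 applies with $A_P$ equal to all nonfinal states of $P$. By rational approximation, every distribution over canonical paths admits a policy with at most $\sqrt n$ expected disagreements. By the minimax theorem, some random policy has at most $\sqrt n$ expected disagreements with each canonical path.

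Draw its actions independently across states, keeping their marginals. The expectations do not change. A Chernoff bound and a union bound over at most $n^2$ paths give a policy with $\sqrt n+O(n^{1/4}\sqrt{\log n})$ disagreements on every path. A path with $b$ disagreements consists of at most $b+1$ runs. Apply Lemma 1(a). ∎

**Next**, we prove the lower bound.

**Theorem 3 (Lower bound).** *For all integers $k,L\ge1$, there is an acyclic unit-cost MDP with $n=8k^3L^2$ states in which any $k$ policies, even stochastic ones, satisfy*

$$h(\widehat\Pi)\ge\sqrt{n/(128k^3)}-1.$$

*Proof.* Put $D=2k$. The states are the integer points of $[0,DL)\times[0,D^2L)$. Action $a\in\{1,\dots,D\}$ moves by $(a,D^2-a^2)$ and is available when the move stays in the box.

Action $b$ increases $2ax+y$ by $D^2+a^2-(a-b)^2$, which is largest only at $b=a$. Hence a path that repeats one action is the unique shortest path between its ends.

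Each action is unavailable at no more than $2n/L$ states. The edges therefore split into $q\le2Dn/L$ maximal constant-action paths, counting those of length zero, and there are $Dn-q$ edges. The policies take at most $kn$ edges. So one of the $q$ paths has at least $kn/q-1\ge L/4-1$ edges taken by no policy. Apply Lemma 1(b). ∎

## 4 Method

We may assume $n\ge\lambda$, since otherwise single edges already prove Theorem 1. A *step* is a pair $(P,v)$, where $v$ is a nonfinal state of the canonical path $P$. It stands for the edge of $P$ leaving $v$. Set

$$\delta=2\varepsilon/3,\qquad R=\lambda^7,\qquad K=\lambda^{54/\delta},\qquad \Gamma=K\lambda^{20}.$$

**Lemma 3 (Halving).** *Take $p$ distinct canonical paths and mark $m\ge1$ of their steps. There are at most $\Gamma$ deterministic policies, and at most $\Gamma pn^{1/2+\varepsilon}$ runs, each lying on a specified one of the paths, that cover at least $m/2$ marks.*

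*Proof of Theorem 1 from Lemma 3.* Start with all canonical paths and mark all their steps, of which there are at most $n^3$. Apply the lemma repeatedly to the uncovered marks. After at most $\lambda$ applications, every step is covered. At least half of the paths have then received at most $2\lambda\Gamma n^{1/2+\varepsilon}$ runs each.

Set those paths aside and start again with the others. After at most $\lambda$ such rounds, no path remains. We have used at most $\lambda^2\Gamma\le\lambda^{103/\varepsilon}$ policies. Lemma 1(a) gives the iteration bound. ∎

We now prove Lemma 3. The plan is to sort the marks into classes, remove the reversals within each class, and apply Lemma 2.

**Slack.** For the analysis, add a directed cycle through all states, with edges of cost $nW$. The given paths remain canonical. The roundtrip distance $\rho(x,y)=d(x,y)+d(y,x)$ is now a metric bounded by $2n^2W$. For a state $z$, define the *slack*

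$$\sigma_z(x,y)=d(z,x)+d(x,y)-d(z,y).$$

This is Johnson's reduced cost [8]. It has three immediate properties.

- $0\le\sigma_z(x,y)\le\rho(x,y)$.
- It satisfies the triangle inequality, and it is additive along shortest paths.
- Around a cyclic sequence of states, slacks and distances have the same sum.

**Clusters.** We use the following result of Bernstein, Nanongkai and Wulff-Nilsen [7, Lemma 1.2].

> For a directed graph with nonnegative integer weights and a positive integer $D$, one can remove a random set of edges so that any two vertices in the same remaining strongly connected component are at distance at most $D$ in both directions in the original graph. Each edge $e$ is removed with probability $O(w(e)\log^2n/D+n^{-10})$.

Let $L$ be least with $R^L\ge2n^2W$. Level $0$ is the partition into singletons, and level $L$ is $\{\mathcal S\}$. At each level $0<i<L$, draw $\lambda$ decompositions with $D=R^i/2$, all independently. Each partitions $\mathcal S$ into its strongly connected components.

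We call the parts *clusters*, and regard clusters of different partitions as distinct. There are at most $\lambda$ levels and $\lambda^2$ partitions. A level-$i$ cluster has $\rho$-diameter at most $R^i$. In one level-$i$ decomposition, a fixed walk of cost $x$ with at most $4n$ edges satisfies

$$\mathbb E[\text{number of removed edges}]\le\lambda^2x/R^i+\lambda^{-5}.\tag{1}$$

For $x\le4R^{i-1}$, this is below $1/2$. So the following property fails with probability at most $n^4\lambda2^{-\lambda}\le1/4$.

**(C)** For $0<i<L$, every closed walk of cost at most $4R^{i-1}$ made of four canonical paths, possibly trivial, lies inside some level-$i$ cluster.

Let $m(P,B)$ count the marks $(P,v)$ with $v\in B$, and put $m(B)=\sum_Pm(P,B)$. A *piece* of $P$ in $B$ is a maximal subpath whose states all lie in $B$. Call a mark $(P,v)$ *regular* if:

- **(R1)** $P$ has at most $\lambda^5$ pieces in each cluster containing $v$;
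- **(R2)** $m(B\cap X)\ge m(B)/2$ whenever $B$ and $X$ are clusters containing $v$ and $B$ has lower level;
- **(R3)** $m(P,\mathcal S)\ge m/(8p)$.

Consider (R1) for one level-$i$ partition. The pieces lie in the subpath of $P$ within cost $R^i$ of $v$ on either side. Consecutive pieces are separated by a removed edge, since otherwise the states between them would belong to the same component. By (1), this subpath has at most $3\lambda^2$ removed edges in expectation. Markov's inequality and a union bound over partitions show that (R1) fails with probability at most $3/\lambda$.

For (R2), fix the two partitions and condition on $B$. Applying (1) to the roundtrip between $v$ and $u\in B$ gives $\Pr[u\notin X]\le2\lambda^{-5}$. Markov's inequality and a union bound over $\lambda^4$ pairs of partitions give failure probability at most $4/\lambda$.

At most $m/8$ marks violate (R3). We can therefore fix the clusters so that (C) holds and at least $3m/4$ marks are regular.

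**Home clusters.** The *home* of a regular mark $(P,v)$ is a cluster $X\ni v$ maximizing

$$m(P,X)^2/m(X)^{1+\delta}.$$

Comparing $X$ with $\mathcal S$, and using (R3) and $m(X)\ge1$, gives

$$m(P,X)^2\ge m(X)\,m^{1-\delta}/(8p)^2.$$

Let $p_X$ count the paths having a regular mark with home $X$. Since $\sum_Pm(P,X)=m(X)$, we get $p_X\le8pm^{\delta/2}\sqrt{m(X)/m}$. Also $\sum_Xm(X)\le\lambda^2m$, $\sum_X|X|\le\lambda^2n$, and $m\le n^3$. Cauchy–Schwarz gives

$$\sum_Xp_X\sqrt{|X|}\le8\lambda^2p\,n^{1/2+\varepsilon}.\tag{2}$$

Call a cluster $H$ *$X$-heavy* if $H=X$, or if $H$ has lower level than $X$ and $m(H\cap X)\ge m(X)/(2K)$. There are at most $2K\lambda^2$ such clusters.

For a regular mark $(P,v)$ with home $X$, let $j$ be the lowest level of an $X$-heavy cluster containing $v$. By (R2), every cluster $B\ni v$ of level below $j$ has $m(B)<m(X)/K$. The choice of $X$ then gives

$$m(P,B)^2\le K^{-\delta}\,\frac{m(B)}{m(X)}\,m(P,X)^2.\tag{3}$$

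**Classes.** Among the regular marks of $P$ with this same pair $(X,j)$, let $(P,v_0)$ be the first. Choose an $X$-heavy level-$j$ cluster $H\ni v_0$, once for each triple $(P,X,j)$.

Divide the states $u$ of $P$ from $v_0$ onward into *chunks*, indexed by $\lfloor d(v_0,u)/R^{j-2}\rfloor$. Let $t$ be the index of the chunk of $v$ modulo $5R^2$. States in different chunks of equal residue are more than $4R^j$ apart along $P$. The *class* of the mark is

$$c=(X,j,H,t).$$

Let $\mathcal P_c$ be the set of paths having a mark of class $c$, and put $p_c=|\mathcal P_c|$. For fixed $P$ and $X$, the class is determined by $j$ and $t$. Hence

$$\text{each path belongs to at most }5\lambda^{15}\text{ classes with a given home}.\tag{4}$$

Fix a nonempty class $c$. For $P\in\mathcal P_c$, let $A_P$ consist of the nonfinal states of $P$ that lie both in $X$ and in a chunk holding a class-$c$ mark of $P$. We call these states, and the corresponding steps, *live*. The sets $A_P$ will only shrink.

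A level-$j$ cluster meets at most one chunk of $P$ with residue $t$, and every mark of the class lies in an $X$-heavy level-$j$ cluster. By (R1), $A_P$ therefore starts as at most $2K\lambda^2+\lambda^5$ intervals of $P$.

**Removing reversals.** An *$r$-reversal* consists of live states $u$ before $v$ on $P$, and live states $v'$ before $u'$ on $P'$, with $\rho(u,u')\le r$ and $\rho(v,v')\le r$. Here $P,P'\in\mathcal P_c$ may be equal. Its *length* is

$$\ell=d(u,v)+d(v,v')+d(v',u')+d(u',u).$$

For every state $z$, the properties of slack give

$$\ell\le\sigma_z(u,v)+\sigma_z(v',u')+2r.\tag{5}$$

Let $I_i$ be the statement that every $R^i$-reversal has length at most $4R^i$. Once true, it remains true as the live sets shrink. Our target is $I_{-1}$. Since $4/R<1$, it implies that no two paths visit two common live states in opposite orders.

Initially, $I_{j-1}$ and $I_{j-2}$ hold. To see this, take $z\in H$. For live states $u$ before $v$ on any path of the class,

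$$\sigma_z(u,v)\le\sigma_z(v_0,v)\le\rho(z,v_0)\le R^j.$$

By (5), every $r$-reversal with $r\le R^j$ has length at most $4R^j$. So $u,v$ lie in one chunk, and so do $v',u'$. The length is then at most $2R^{j-2}+2r$, which proves both statements.

If $j\le1$, we already have $I_{-1}$. Otherwise, run the following stage for $i=j-1,\dots,1$, with $\Delta=p_c/\sqrt{|X|}$. To *retire* a step is to remove it from its live set and output its edge as a run by itself.

> **Algorithm 1: Stage $i$ for class $c$**
>
> 1. At each state with fewer than $\Delta$ live class-$c$ marks, retire those marks. Then, at each state with fewer than $\Delta$ live steps, retire those steps.
> 2. In each level-$i$ cluster $B$ containing a live step, draw a uniformly random live class-$c$ mark. If there is none, draw a uniformly random live step. Let $P_B$ be its path and $z_B$ the first state of $P_B$.
> 3. Simultaneously for all such $B$ and all $P\in\mathcal P_c$, examine each piece of $P$ in $B$ that contains a live state of $P$. If the slack $\sigma_{z_B}$ from its start to its end exceeds $R^{i-2}$, delete its states from $A_P$.

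Stage $i$ begins with $I_i$ and $I_{i-1}$, and it establishes $I_{i-2}$. Indeed, a surviving $R^{i-2}$-reversal has length at most $4R^{i-1}$ by $I_{i-1}$. By (C), its closed walk lies in a level-$i$ cluster $B$. Its two subpaths lie in pieces that were not deleted. So (5) with $z=z_B$ gives $\ell\le4R^{i-2}$. After stage $1$, we have $I_{-1}$.

**Cost of a stage.** Condition on the live sets just after line 1, and put $T=8\lambda^{15}$.

*Claim. Fix $P,P'\in\mathcal P_c$. Over all level-$i$ clusters $B$ in which $P'$ has a live state, at most $T$ pieces of $P$ would be deleted under the choice $P_B=P'$.*

*Proof.* Let $z$ be the first state of $P'$, and fix one of the $\lambda$ partitions of level $i$. The pieces in question are disjoint. Suppose there are at least two. Let $x$ be the start of the first and $y$ the end of the last. Choose live states $u,v$ in these two pieces, and live states $u',v'$ of $P'$ in their respective clusters.

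If $u'$ is not after $v'$ on $P'$, then $\sigma_z(u',v')=0$, so

$$\sigma_z(x,y)\le\rho(x,u')+\rho(v',y)\le2R^i.$$

Otherwise, the four states form an $R^i$-reversal. Then $\rho(u,v)\le4R^i$ by $I_i$, so $\sigma_z(x,y)\le\rho(x,y)\le6R^i$.

Slack is nonnegative and additive along $P$, and each piece contributes more than $R^{i-2}$. So there are at most $6R^2=6\lambda^{14}$ pieces per partition. ∎

We first count deleted pieces. By line 1, the number of candidates for the draw at any one state is either zero or at least $\Delta$, and they belong to distinct paths. Hence $\Pr[P_B=P']\le1/\Delta$. The claim gives

$$\mathbb E[\text{deleted pieces}]\le p_c^2T/\Delta=Tp_c\sqrt{|X|}.\tag{6}$$

We next count deleted marks. Let $a(P,B)$ be the number of live class-$c$ marks of $P$ in $B$, and put $a(B)=\sum_Pa(P,B)$. Consider only clusters with $a(B)>0$. Let $F_B$ be the set of ordered pairs $(P,P')$ with $a(P,B),a(P',B)>0$ such that $P$ loses a piece in $B$ when $P_B=P'$. The expected number of class-$c$ marks deleted by $B$ is at most

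$$x_B=\frac1{a(B)}\sum_{(P,P')\in F_B}a(P,B)\,a(P',B).$$

Since $x_B\le a(B)$, inequality (3) gives

$$x_B^2\le\sum_{F_B}a(P,B)\,a(P',B)\le K^{-\delta}\frac{m(B)}{m(X)}\sum_{F_B}m(P,X)\,m(P',X).$$

By (R2), $\sum_Bm(B)\le2\sum_Bm(B\cap X)\le2\lambda\,m(X)$. By the claim, each pair belongs to at most $T$ sets $F_B$. Cauchy–Schwarz now yields

$$\sum_Bx_B\le\sqrt{2\lambda TK^{-\delta}}\sum_{P\in\mathcal P_c}m(P,X)=4\lambda^{-19}\sum_{P\in\mathcal P_c}m(P,X).\tag{7}$$

**Assembling the policies.** Process every class separately, and apply Lemma 2 to its final live sets. This gives a policy on its home $X$. Cut each live interval before every disagreement with that policy, and output the resulting runs. Every regular mark is now covered unless line 3 deleted it in its own class.

Sum (7) over at most $\lambda$ stages and over all classes. By (4) and $\sum_Xm(X)\le\lambda^2m$, the expected number of uncovered regular marks is at most

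$$4\lambda^{-19}\cdot\lambda\cdot5\lambda^{15}\cdot\lambda^2m=20m/\lambda.$$

Each of the two retirement rules removes steps at a given state at most once per class. A class therefore retires at most $2\Delta|X|=2p_c\sqrt{|X|}$ steps. A retirement adds at most two runs, while a deleted piece or a disagreement adds at most one. By (6) and Lemma 2, the expected number of runs from a class is at most

$$(2K\lambda^2+\lambda^5+4+\lambda T+1)\,p_c\sqrt{|X|}\le3K\lambda^2p_c\sqrt{|X|}.$$

By (2) and (4), the expected total is at most $120K\lambda^{19}pn^{1/2+\varepsilon}$. By Markov's inequality, with probability at least $1-200/\lambda>0$, at most $m/4$ regular marks are uncovered and there are at most $\Gamma pn^{1/2+\varepsilon}$ runs. At least $m/2$ marks are then covered.

Finally, label each class by the partition containing $X$, the position of $H$ in a list of the $X$-heavy clusters, and $t$. Distinct classes with the same label have disjoint homes, so their policies merge into one. Extend it arbitrarily to the remaining states. The number of labels is at most $\lambda^2\cdot2K\lambda^2\cdot5R^2\le\Gamma$. This proves Lemma 3. ∎

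### 4.1 Discussion

**What must be known in advance.** The policies depend on the costs, and this is necessary. Put $n$ states on a line, with forward jumps of sizes $1,\dots,k+1$ capped at the last state. Given $k$ policies, choose at each state an action that none of them takes. Give that action cost $1$ and the others cost $n$. By Lemma 1(b), the last state as a goal requires at least $(n-1)/(k+1)$ iterations.

**Computation complexity.** One iteration with $k$ deterministic policies takes $O(|E|+kn)$ operations. It suffices to run the backward recursion of [1] on the graph of each policy, going twice around each cycle. Our bounds concern rounds of bootstrapping; Dijkstra's algorithm remains faster as a sequential planner. The constants in Theorem 1 are large, and we make no empirical claim.

## 5 Related Work

Greedy-Step Value Iteration [1] and its extension, Highway RL [2], take the behavior policies as given. Jinnai et al. [9] study the computational problem of choosing options that minimize planning time. The landmark bound in the introduction is the sampling argument of Ullman and Yannakakis [3].

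The closest construction is by Ashvinkumar et al. [4]. An *exact hopset* with hopbound $\beta$ adds shortcuts along shortest paths so that every distance is realized with at most $\beta$ edges. Its *sensitivity* is the largest number of shortcuts whose underlying paths contain one vertex. They obtain hopbound $\widetilde O(\sqrt n)$ with logarithmic sensitivity in undirected and acyclic graphs, using disjoint subpaths that can be read as policies. Theorem 2 is a sharpened form of that acyclic bound. For general directed graphs, the best sensitivity they report at this hopbound is $\widetilde O(\sqrt n)$, even for approximate distances.

A *distance preserver* is a subgraph that keeps the exact distances between $p$ given pairs [5]. Theorem 1 applies to both objects.

**Corollary 1.** *Every directed graph with weights in $\{1,\dots,W\}$, where $\log W=n^{o(1)}$, has*

*(a) a distance preserver with $n^{o(1)}(n+p\sqrt n)$ edges, for any $p$ pairs;*

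*(b) an exact hopset with hopbound $n^{1/2+o(1)}$ and sensitivity $n^{o(1)}$.*

*Proof.* For (a), keep all edges taken by the policies, together with the first edge of each run on the $p$ canonical paths. These are at most $\Psi n+p\Psi\sqrt n$ edges.

For (b), we use the tree shortcutting described in [4]. Delete one edge from each cycle of each policy, leaving a forest. A simple path following that policy uses at most one deleted edge. Take a heavy-light decomposition of each forest, and shortcut every dyadic interval of a heavy path that is a canonical path. The sensitivity is $O(\Psi\log n)$, and each run of a canonical path needs $O(\log^2n)$ hops. ∎

Part (b) matches, up to $n^{o(1)}$, the lower bound $\text{sensitivity}\cdot\beta^2=\Omega(n)$ of [4].

At $p=\sqrt n$, part (a) gives $n^{1+o(1)}$ edges. Bodwin's bound $O(n+n^{2/3}p)$ [10], which allows arbitrary weights, gives exponent $7/6$ there. So do its recent logarithmic improvement [12] and the unweighted bound of Hoppenworth, Xu and Xu [11]. Even an optimal $O(n^{2/3}p^{2/3}+n)$ bound for undirected graphs would give only exponent $9/8$ through the reduction in [11]. Haeupler, Jiang and Saranurak [13] obtain the size in (a) for $(1+\varepsilon)$-approximate distances. Closure under subpaths alone cannot give (a), since abstract path systems with that property can have $\Omega(n^{2/3}p)$ edges for $p\le n^{2/3}$ [6].

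We have not compared (a) with the recent preprint [14], and claim no priority over it. Theorem 1 asks for more than a small edge count, because the edges must also be arranged into few policies with few switches.

Low-diameter clusters were previously used for directed preservers in [11]. Choosing home clusters by a tilted density is modeled on the two-ends reduction from the Kakeya problem [15]. Table 1 summarizes the bounds for value iteration.

| Result | Deterministic MDPs | Policies | Iterations for all goals |
|---|---|---|---|
| One-step value iteration | all | none | up to $n-1$ |
| Random landmarks [3] | all | $k$ | $O(n\log n/k)$ |
| Implicit in [4] | acyclic or undirected | $O(1)$ | $\widetilde O(\sqrt n)$ |
| Theorem 2 | acyclic | $1$ | $(1+o(1))\sqrt n$ |
| **Theorem 1** | **all with $\log W=n^{o(1)}$** | $n^{o(1)}$ | $n^{1/2+o(1)}$ |
| Theorem 3 (lower bound) | acyclic, unit costs | $k$ | $\Omega(\sqrt{n/k^3})$ |

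*Table 1: Goal-independent behavior policies.*

## 6 Conclusion

Greedy-Step Value Iteration can be fast with behavior policies that know nothing about the goal. With subpolynomially many policies, its worst-case iteration count on deterministic goal-reaching problems with polynomially bounded integer costs is $n^{1/2\pm o(1)}$. The same exponent holds for acyclic and for arbitrary dynamics. We leave open whether the dependence on $W$ can be removed and whether $\Psi$ can be made polylogarithmic. Stochastic transitions, and discounting with unequal costs, are not covered by our proof.
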